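# THE INTERIOR OF THE COMPLETELY POSITIVE CONE VIA THE PARALLELOGRAM LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dür and Still proved that a symmetric matrix is an interior point of the completely positive cone if and only if it equals $A_1A_1^T+A_2A_2^T$, where $A_1$ is square, nonsingular and entrywise positive, and $A_2$ is entrywise nonnegative. We derive this theorem in a few lines from the parallelogram law. The proof needs no continuity of matrix factorizations, no inverse function theorem and no separation theorem. It also yields Dickinson's sharper form of the result.

**Key words.** Completely positive matrices, Interior points, Cones of matrices.

**AMS subject classifications.** 15A23, 15B48.

## 1. Introduction

The completely positive matrices are the products $AA^T$ in which $A$ is a possibly rectangular matrix without negative entries. Those of order $n$ form a convex cone $\mathcal{CP}$, whose theory is presented in the book [1]. The cone matters in optimization because nonconvex quadratic problems with linear and binary constraints can be turned into linear problems over it, see Burer [2]. To recognize strictly feasible points of such problems, one needs a description of its interior.

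The first such description is due to Dür and Still [5, Theorem 2.3]: the interior points are exactly the matrices $AA^T$ for which $A$ is nonnegative and has $n$ linearly independent, entrywise positive columns. Dickinson [4] later showed that one positive column suffices, provided that $A$ has rank $n$. In both results, the main task is to prove that a matrix with such a factorization is an interior point. We know of three earlier ways to do this.

Dür and Still perturb the matrix, reduce by a congruence to a perturbation of the identity, and use the continuity of the Cholesky factorization to keep the factor positive. Shaked-Monderer, Berman, Bomze, Jarre and Schachinger [7, proof of Theorem 4.1], in a study of the cp-rank, obtain the perturbed factor from the inverse function theorem, after checking that a Lyapunov operator is invertible.

The third and shortest way is duality, which underlies [4]. If $AA^T$ were a boundary point, the supporting hyperplane theorem would give a symmetric $H\neq0$ that is copositive, meaning $x^THx\ge0$ for all nonnegative $x$, and whose quadratic form vanishes at the columns of $A$. A copositive form with a positive zero is positive semidefinite, a fact that goes back to Diananda [3]. This forces $HA=0$, which is impossible when $A$ has rank $n$.

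Each of these arguments draws its main step from a theorem of analysis or convexity. In this note that step is replaced by the parallelogram law

$$AA^T+XX^T=\tfrac12(A+X)(A+X)^T+\tfrac12(A-X)(A-X)^T,\tag{1.1}$$

which holds for any two matrices of the same size, as one sees by expanding. The idea is that only positive definite perturbations need to be considered. They form an open set, and for a positive definite $B$ they include the perturbations $\varepsilon B$ with $\varepsilon>0$, which merely rescale $B$. For small positive definite perturbations, (1.1) displays a nonnegative factorization. Thus there is no equation to solve for a perturbed factor, and the dual cone does not appear.

Several ingredients have precedents. Moving a positive vector in two opposite directions is the usual way to prove the fact about copositive forms quoted above (see, e.g., [6, proof of Lemma 2.3]), and Lemma 2.1 below can be viewed as the primal counterpart of that fact. A related statement, that positive semidefinite matrices near a positive rank-one matrix are completely positive, follows from the row sum criterion of So and Xu [8]. Our proof that every interior point has the required factorization is a shortened form of the one in [5]; compare also [9, Section 2]. The contribution of this note is the proof of the other inclusion from (1.1) and rescaling.

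Throughout, $n\ge1$ is arbitrary, and the notation follows [5]:

- $\mathcal S$ is the space of real symmetric $n\times n$ matrices. Open sets and interiors refer to this space.
- $A\ge0$ and $A>0$ are entrywise inequalities.
- $P\succeq0$ and $P\succ0$ mean that $P\in\mathcal S$ is positive semidefinite and positive definite, respectively.
- $\mathcal{CP}=\{AA^T: A\in\mathbb R^{n\times m},\ A\ge0,\ m\ge1\}$.
- $I$ and $J$ are the identity matrix and the all-ones matrix of order $n$.
- $[A_1|A_2]$ consists of the columns of $A_1$ followed by those of $A_2$.

Since $[A_1|A_2][A_1|A_2]^T=A_1A_1^T+A_2A_2^T$, sums of completely positive matrices are completely positive, and clearly so are positive multiples. Beyond this we use two textbook facts: the positive definite matrices form an open set, and every $P\succeq0$ equals $XX^T$ for some real square matrix $X$. Any choice of $X$ will do.

## 2. Proof of the Characterization of $\operatorname{int}(\mathcal{CP})$

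We first observe that a positive factor can absorb every small positive semidefinite perturbation.

**LEMMA 2.1.** *Let all entries of $A\in\mathbb R^{n\times n}$ be at least $\mu>0$. If $P\succeq0$ and $\operatorname{trace}P<\mu^2$, then $AA^T+P\in\mathcal{CP}$.*

*Proof.* Write $P=XX^T$ with $X\in\mathbb R^{n\times n}$. Then $\sum_{i,j}X_{ij}^2=\operatorname{trace}P<\mu^2$, so $A\pm X>0$. Now apply (1.1). $\square$

**EXAMPLE 2.2.** Let $n=2$ and $0<t<\frac12$. The matrix

$$P=\begin{pmatrix}t&-t\\-t&t\end{pmatrix}\succeq0$$

is not completely positive, but $JJ^T+P$ is, by the lemma. In contrast, $II^T+P$ has negative entries however small $t$ is. So a factor that is only nonnegative may fail to absorb small perturbations.

The theorem of Dür and Still now follows.

**THEOREM 2.3.** *For every $n\ge1$,*

$$\operatorname{int}(\mathcal{CP})=\{AA^T: A=[A_1|A_2]\text{ with }A_1>0\text{ nonsingular},\ A_2\ge0\}.$$

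*Proof.* Call the set on the right $\mathcal M$.

$[\mathcal M\subseteq\operatorname{int}(\mathcal{CP})]$: Let $B=A_1A_1^T+A_2A_2^T$ with $A_1,A_2$ as stated, and let $\mu$ be the smallest entry of $A_1$. The set

$$\mathcal U=\{P\in\mathcal S: P\succ0,\ \operatorname{trace}P<\mu^2\}$$

is open, and $B+\mathcal U\subseteq\mathcal{CP}$ by Lemma 2.1 applied to $A_1$. Since $A_1$ is nonsingular, $B\succ0$, so $\varepsilon B\in\mathcal U$ for some $\varepsilon>0$. Hence $\frac1{1+\varepsilon}(B+\mathcal U)$ is an open subset of $\mathcal{CP}$ that contains $B$.

$[\operatorname{int}(\mathcal{CP})\subseteq\mathcal M]$: Let $B\in\operatorname{int}(\mathcal{CP})$. For $t>0$, the matrix $A_1=t(I+J)$ is entrywise positive and, being positive definite, nonsingular. If $t$ is small, then $B-A_1A_1^T\in\mathcal{CP}$, that is, $B=A_1A_1^T+A_2A_2^T$ for some $A_2\ge0$. $\square$

In the first inclusion, the nonsingularity of $A_1$ served only to ensure that $B\succ0$. The same argument therefore gives Dickinson's characterization [4].

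**COROLLARY 2.4.** *For every $n\ge1$,*

$$\operatorname{int}(\mathcal{CP})=\{AA^T: A=[a|A_2]\text{ with }a\in\mathbb R^n,\ a>0,\ A_2\ge0,\ \operatorname{rank}A=n\}.$$

*Proof.* Every interior point has this form by Theorem 2.3. Conversely, let $B=AA^T$ have this form, and put $A_1=n^{-1/2}[a|\cdots|a]\in\mathbb R^{n\times n}$. Then $A_1>0$ and $B=A_1A_1^T+A_2A_2^T$. Moreover, $B\succ0$ because $\operatorname{rank}A=n$. So the proof of the first inclusion applies. $\square$

**REMARK 2.5.** The proof also provides an explicit neighborhood. Let $B$, $\mu$ and $\mathcal U$ be as in the first inclusion, let $\lambda$ be the smallest eigenvalue of $B$, and take $\varepsilon=\mu^2/(2\operatorname{trace}B)$. If $S\in\mathcal S$ has spectral norm less than $\varepsilon\lambda$, then $\varepsilon B+S\succ0$ and

$$\operatorname{trace}(\varepsilon B+S)<\varepsilon\operatorname{trace}B+n\varepsilon\lambda\le\mu^2.$$

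Thus $\varepsilon B+S\in\mathcal U$, and so $B+S/(1+\varepsilon)\in\mathcal{CP}$. Therefore $\mathcal{CP}$ contains the open ball in the spectral norm with center $B$ and radius

$$\frac{\lambda\mu^2}{\mu^2+2\operatorname{trace}B}.$$
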